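# The Exact Price of Information Loss in High-Dimensional Continual Federated Learning on Arbitrarily Ordered Strongly Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual Federated Learning (CFL) minimizes the average of local objectives that are each available for only one round. Guo, Lin and Tang analyze it assuming that past objectives are summarized without information loss. We determine the error that this loss forces when the $T$ rounds come in an arbitrary order, all Hessians lie between $\mu I$ and $\kappa\mu I$, and the root-mean-square drift at the optimum is at most $D$. As the dimension $d$ grows, every method that keeps $e^{o(d)}$ bits between rounds can be forced to miss the optimum by $(\varphi_T(\kappa)-o(1))D/\mu$, where $\varphi_T$ is given by an explicit concave program. With one client per round, exact local solves and known $T,\mu,\kappa$, a proximal method that keeps two vectors attains this constant for every $T\ge2$. As $T\to\infty$, the bounds match for any number of clients, and the constant has a closed form. It behaves like $(\kappa-1)/(2\sqrt3)$ near $\kappa=1$ and tends to $1/e$ as $\kappa\to\infty$.

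## 1. Introduction

Federated Learning (FL) trains a model on data that stay with the clients (McMahan et al., 2017). When clients leave or delete data, an objective seen in one round cannot be evaluated again. Continual Learning (CL) deals with this by keeping a summary of each past task, often a quadratic penalty (Kirkpatrick et al., 2017).

Guo et al. (2021a) combine the two settings into CFL. Their algorithm, CFL-R, stores a second-order Taylor model of each past objective, and they call the resulting gradient error the *information loss*. They bound it through a Hessian dissimilarity parameter $\epsilon$, but their convergence theorems for CFL-R set it to zero. This leaves open how much information loss costs, and how much of that cost a better summary could remove.

We answer both questions for arbitrarily ordered tasks with Hessians between $\mu I$ and $(\mu+\epsilon)I$, in high dimension. Error is measured by the distance to the minimizer of the CFL objective. Perfect memory would make this error zero, so all of it is due to information loss.

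**Contribution.** In this setting, we

- prove a lower bound for all randomized methods with subexponential memory, whether they store Hessians, higher derivatives or replay data;
- give a two-vector method, CFL-P, that matches the bound including its constant, given exact local solves and known $T,\mu,\epsilon$ (for every $T\ge2$ with one client, and as $T\to\infty$ with any number);
- compute the limiting constant in closed form;
- show that for small $\epsilon/\mu$ and large $T$, single-client CFL-R with exact local solves is asymptotically worse than optimal by a factor of at least $2\sqrt3$.

## 2. Related Work

Yin et al. (2020) bound the effect of Taylor approximation in CL, and show that their one-step descent condition is necessary in the worst case. The extended version of the CFL paper (Guo et al., 2021b) assumes a uniform bound on the information loss and obtains an error floor in terms of it. Cai & Diakonikolas (2024) and Levinstein et al. (2025) study isotropic penalties under cyclic and random orders.

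Knoblauch et al. (2020) and Chen et al. (2022) prove memory requirements for CL in set-theoretic and PAC models. The closest lower bound we know is the one-round bound of Arjevani & Shamir (2015). It uses quadratics with similar Hessians and holds up to constants for messages shorter than a small multiple of $d^2$ bits, so it does not cover methods that send Hessians. Exact constants are known for first-order oracle complexity (Drori & Taylor, 2022) and for one-way submodular maximization (Feldman et al., 2020). We know of no earlier exact minimax value for the problem studied here.

Several of our tools are borrowed. Weighting gradient inequalities by multipliers follows Lessard et al. (2016). Obtaining an optimal causal linear estimator from a nested family of quadratic inequalities is the idea behind Arveson's distance formula (1975) and $H^\infty$ filtering (Hassibi et al., 1996); see also Melkman & Micchelli (1979). Our memory argument chains the standard bound for the index problem (Kremer et al., 1999), in the spirit of Cormode et al. (2019).

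## 3. Continual Federated Learning with Bounded Memory

### 3.1. Formulation

In round $t\in\{1,\dots,T\}$, client $i\in\{1,\dots,N\}$ holds a task $f_{t,i}:\mathbb R^d\to\mathbb R$. The clients may be new in each round or may have replaced their data, which are scenarios S1 and S2 of Guo et al. (2021a). We use their objective (2) with uniform weights:

$$f(\omega)=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N f_{t,i}(\omega),\qquad \omega^\star=\arg\min f .$$

Throughout, $T\ge2$.

**Definition 3.1 ($B$-bit method).** In round $t$, the method has complete access to $f_{t,1},\dots,f_{t,N}$, with unlimited computation and communication. Between rounds, the server and clients together keep at most $B$ bits. The round index, the problem parameters and shared random bits are free. In round $T$, the method outputs any vector $\hat\omega$.

### 3.2. Assumptions

**Assumption 1 (Convexity and Hessian dissimilarity).** Every task is $C^2$ and satisfies $\mu I\preceq\nabla^2f_{t,i}\preceq LI$, where $L=\mu+\epsilon$ and $\mu,\epsilon>0$.

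**Assumption 2 (Bounded drift).** $\frac1{NT}\sum_{t,i}\|\nabla f_{t,i}(\omega^\star)\|^2\le D^2$.

Assumption 1 implies Assumptions 1 and 7 of Guo et al. (2021a) with the same $\epsilon$. Our $D^2$ is their total drift $G^2+D^2$, evaluated at the optimum with the expectation taken over $(t,i)$.

Their Lemma 3.5 also uses that drifts in different rounds are uncorrelated. We allow the data to evolve arbitrarily, and our lower bound makes no claim about independent rounds.

We write

$$\kappa=\frac L\mu,\qquad c=\frac{L+\mu}2,\qquad q=\frac{\kappa-1}{\kappa+1}.$$

## 4. Theoretical results

### 4.1. The price of information loss

**Definition 4.1 (Schedules).** For $\theta\in[0,1)^T$ and $0\le k\le T$, set

$$\lambda_t=\frac{\theta_t}{1-\theta_t},\qquad u_k=1-\frac1T\sum_{t\le k}\theta_t,\qquad Q_k=\frac1{u_k}-1-\frac{q^2}{T}\sum_{t\le k}\lambda_t .\tag{1}$$

The schedule is *feasible* if $Q_k\ge0$ for all $k$. Let $Q^\star$ be the largest value of $Q_T$ over feasible schedules, and define

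$$\varphi_T(\kappa)=\frac{1-q}{\sqrt{Q^\star}} .$$

Lemma B.1 shows that this program is concave in $\lambda$ and that its maximum is attained and positive.

**Theorem 4.2 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $N,B\ge1$, $D>0$, $\delta\in(0,1)$ and*

$$d\ge C\kappa^4\delta^{-2}\log(TB/\delta).$$

*For every $B$-bit method, there is a fixed sequence of $C^\infty$ tasks satisfying Assumptions 1 and 2 on which, with probability at least $1-\delta$,*

$$\|\hat\omega-\omega^\star\|\ge\big(\varphi_T(\kappa)-\delta\big)\frac D\mu .$$

**Theorem 4.3 (Guarantee for CFL-P).** *Let Assumptions 1 and 2 hold, in any dimension. Run Algorithm 1 with a feasible schedule that has $Q_T>0$. If $N\ge2$, suppose also that $q^2u_{t-1}^2\le1-\theta_t$ for all $t$. Then*

$$\|\omega_T-\omega^\star\|\le\frac{1-q}{\sqrt{Q_T}}\cdot\frac D\mu .$$

*In particular, for $N=1$ an optimal schedule has error at most $\varphi_T(\kappa)D/\mu$.*

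Rounding the two stored vectors puts both theorems in the same model.

**Corollary 4.4 (Exact minimax error).** *Fix $N=1$, $T,\mu,\epsilon,D$ and $R\ge4\sqrt T D/\mu$. Consider instances satisfying Assumptions 1 and 2 whose task minimizers have norm at most $R$. Let $d\to\infty$ with $B/(d\log d)\to\infty$ and $\log B=o(d)$. Then the minimax value of $\mathbb E\|\hat\omega-\omega^\star\|$ over $B$-bit methods tends to $\varphi_T(\kappa)D/\mu$.*

**Theorem 4.5 (Closed form).** *Let $y\in(1,\kappa)$ be the unique solution of*

$$\ln y+\frac1y=1+\ln\kappa-2q,\qquad\text{and set}\qquad\varphi(\kappa)=\frac{y-1}{\sqrt{\kappa^2-1}},\quad r=\frac{y-1}{y+1}.\tag{2}$$

1. *We have $\varphi(\kappa)-O_\kappa(1/T)\le\varphi_T(\kappa)\le\varphi(\kappa)$, and $\varphi_2(\kappa)=\frac{\kappa-1}{3\kappa+1}$.*
2. *For every $N$, under Assumptions 1 and 2, Algorithm 1 with the schedule*
$$\theta_t=1-\max\{qu_{t-1},r\}^2\tag{3}$$
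*has error at most $(\varphi(\kappa)+O_\kappa(1/T))D/\mu$.*
3. *As $\kappa\to1$, $\varphi(\kappa)\sim(\kappa-1)/(2\sqrt3)$. As $\kappa\to\infty$, $\varphi(\kappa)\to1/e$.*

All proofs are in Appendix B.

**Remark 4.6 (The hard instance).** Each task encodes a long list of candidate locations for the optimum, each with its own gradient. Only one candidate is real, and later tasks reveal it piece by piece. By then the method has forgotten the list, and the last piece is never revealed. The squared sizes of the pieces are the Lagrange multipliers of the program in Definition 4.1, which is why the two bounds meet.

### 4.2. Connection with prior work

FedAvg with exact local solves and server step size $1/t$ outputs the mean of all task minimizers, as in one-shot averaging (Zinkevich et al., 2010). We compare this method and CFL-R with the optimum.

**Proposition 4.7 (Averaging and CFL-R).** *Under Assumptions 1 and 2:*

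1. *The mean of the task minimizers has error at most $\frac{\kappa-1}{2\kappa}\frac D\mu$. For even $T$, some instance attains this.*
2. *Consider CFL-R with $N=1$, uniform weights, exact Hessians, exact local solves and server step size one. As $T\to\infty$, the lower limit of its worst-case error is at least $\frac{\epsilon}{\sqrt{\mu^2-\epsilon^2}}\frac D\mu$ if $\epsilon<\mu$, and is infinite if $\epsilon\ge\mu$.*

**Table 1: Worst-case error as $T\to\infty$, in units of $D/\mu$.** All methods use exact local solves.

| Method | Error | $\epsilon/\mu\to0$ | $\epsilon/\mu\to\infty$ |
|---|---|---|---|
| CFL-R ($N=1$) | $\ge\epsilon/\sqrt{\mu^2-\epsilon^2}$ for $\epsilon<\mu$ | $\ge\epsilon/\mu$ | $\infty$ |
| Averaging | $(\kappa-1)/(2\kappa)$ | $\epsilon/(2\mu)$ | $1/2$ |
| CFL-P | $\varphi(\kappa)$ | $\epsilon/(2\sqrt3\,\mu)$ | $1/e$ |
| Any method with $e^{o(d)}$ bits ($d\to\infty$ first) | $\ge\varphi(\kappa)$ | $\epsilon/(2\sqrt3\,\mu)$ | $1/e$ |

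Since $\varphi\ge\varphi_2>\frac{\kappa-1}{4\kappa}$, no subexponential summary halves the worst-case error of averaging in this limit.

**Remark 4.8 (Objective gap).** The gap $f(\hat\omega)-f(\omega^\star)$ lies between $\mu/2$ and $L/2$ times the squared distance. The limiting minimax gap therefore lies between $\varphi^2D^2/(2\mu)$ and $\kappa$ times that value. As $\epsilon/\mu\to0$, it equals

$$(1+o(1))\,\frac{\epsilon^2D^2}{24\mu^3}.$$

For arbitrary orders in high dimension, no positive bound on Hessian dissimilarity can thus replace the assumption of zero information loss in a convergence theorem.

## 5. Practical Implementation of CFL-P

Given a feasible schedule, define

$$a_t=\frac1{u_t}-\frac1{u_{t-1}},\qquad\alpha_t=\frac{a_t}{Q_{t-1}+a_t},\qquad\beta_t=\alpha_tu_{t-1},$$

with $\alpha_t=0$ when $a_t=0$. Both $\alpha_t$ and $\beta_t$ lie in $[0,1]$.

**Algorithm 1 (CFL-P).** Start from $\omega_0=h_0=0$. In round $t=1,\dots,T$:

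1. The server broadcasts $b_t=(1-\alpha_t)\omega_{t-1}+\alpha_th_{t-1}$.
2. Client $i$ computes
$$\omega_{t,i}=\arg\min_\omega\ \frac{\beta_t}{c}f_{t,i}(\omega)+\frac{1-\beta_t}2\|\omega\|^2-\langle b_t,\omega\rangle$$
and uploads $z_{t,i}=\omega_{t,i}-\nabla f_{t,i}(\omega_{t,i})/c$.
3. The server sets $z_t=\frac1N\sum_iz_{t,i}$, $\ \omega_t=b_t+\beta_tz_t$ and $h_t=h_{t-1}+\frac{\theta_t}{T}z_t$.

The output is $\omega_T$.

The local problem has an isotropic penalty, as in FedProx (Li et al., 2018). Its optimality condition is

$$\omega_{t,i}=b_t+\beta_tz_{t,i}.\tag{4}$$

Iterating (4) solves it with contraction factor at most $q$. Clients keep no state, and each receives and sends one vector.

## 6. Conclusion

For arbitrarily ordered, smooth, strongly convex tasks in high dimension, information loss has an exact worst-case price in distance to the optimum. With one client per round and a known horizon, two stored vectors achieve it, and no subexponential summary does better. The same holds for any number of clients as $T\to\infty$. We have not determined the exact constant for the objective gap at general $\kappa$, for an unknown horizon, or for finite $T$ when several clients each send a single message.

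## A. Techniques

**Lemma A.1 (Weighted triangle inequality).** *If $\lambda\ge0$ and $\theta=\lambda/(1+\lambda)$, then $\theta\|b-a\|^2\le\|a\|^2+\lambda\|b\|^2$.*

*Proof.* The right side minus the left side equals $\|a+\lambda b\|^2/(1+\lambda)$. ∎

**Lemma A.2 (Convex interpolation; Taylor et al., 2017, Theorem 4, with all function values zero).** *Suppose finitely many pairs $(p^j,s^j)$ satisfy*

$$\langle s^j,p^j-p^i\rangle\ge\frac1{2\ell}\|s^i-s^j\|^2\qquad\text{for all }i,j.$$

*Then some convex $\psi:\mathbb R^d\to\mathbb R$ with $\ell$-Lipschitz gradient has $\nabla\psi(p^j)=s^j$ for all $j$.*

**Lemma A.3 (Concentration).** *Let $a,b$ be fixed linear combinations of independent uniform vectors in $\{\pm d^{-1/2}\}^d$. There is an absolute $c_0>0$ such that, for $\rho\in(0,1]$,*

$$\Pr\Big[|\langle a,b\rangle-\mathbb E\langle a,b\rangle|>\rho\sqrt{\mathbb E\|a\|^2\,\mathbb E\|b\|^2}\Big]\le2e^{-c_0\rho^2d}.$$

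*Proof.* The inner product is an average of $d$ independent products of two Rademacher sums. Each product has sub-exponential norm $O(\sqrt{\mathbb E\|a\|^2\,\mathbb E\|b\|^2})$. Apply Bernstein's inequality (Vershynin, 2018, Sections 2.6–2.8). ∎

## B. Proofs of the main results

In B.1–B.5 we divide all tasks by $c$. This leaves $D/\mu$ unchanged and gives $c=1$, $\mu=1-q$ and $L=1+q$. Each map $\omega\mapsto\omega-\nabla f_{t,i}(\omega)$ is then $q$-Lipschitz.

### B.1. Proof of Theorem 4.3

Let $g_{t,i}=\nabla f_{t,i}(\omega^\star)$ and $e_{t,i}=z_{t,i}-(\omega^\star-g_{t,i})$, so that

$$\|e_{t,i}\|\le q\|\omega_{t,i}-\omega^\star\|.$$

Write $g_t,e_t$ for averages over clients. Then $\sum_tg_t=0$ and $\tilde z_t:=z_t-\omega^\star=e_t-g_t$. By (4), $\omega_t$ is the average of the $\omega_{t,i}$.

**Averaging within a round.** Let $\operatorname{Var}_t(g)=\frac1N\sum_i\|g_{t,i}-g_t\|^2$, and define $\operatorname{Var}_t(e)$ and $\operatorname{Var}_t(z)$ likewise. By (4),

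$$\|e_t\|^2+\operatorname{Var}_t(e)\le q^2\|\omega_t-\omega^\star\|^2+q^2\beta_t^2\operatorname{Var}_t(z).$$

If $N=1$, all variances vanish. Otherwise, $\beta_t\le u_{t-1}$ gives $\lambda_tq^2\beta_t^2\le\theta_t$, and Lemma A.1 gives $\theta_t\operatorname{Var}_t(z)\le\operatorname{Var}_t(g)+\lambda_t\operatorname{Var}_t(e)$. In both cases,

$$\lambda_t\|e_t\|^2\le q^2\lambda_t\|\omega_t-\omega^\star\|^2+\operatorname{Var}_t(g).\tag{5}$$

**A telescoping identity.** Put $n_k=\frac1T\sum_{t\le k}\theta_t\tilde z_t$ and $\zeta_t=h_{t-1}+u_{t-1}z_t$. Then $\zeta_t-\omega^\star=n_{t-1}+u_{t-1}\tilde z_t$. Since $a_t=\theta_t/(Tu_tu_{t-1})$, expanding both sides shows that

$$a_t\|\zeta_t-\omega^\star\|^2=\frac{\theta_t}T\|\tilde z_t\|^2+\frac{\|n_t\|^2}{u_t}-\frac{\|n_{t-1}\|^2}{u_{t-1}} .$$

Sum over $t$ and set $\nu=n_T/u_T$. This gives

$$\sum_ta_t\|\zeta_t-\omega^\star\|^2=\frac1T\sum_t\theta_t\|\tilde z_t+\nu\|^2-\|\nu\|^2\le\frac1T\sum_t\big(\|g_t\|^2+\lambda_t\|e_t\|^2\big).\tag{6}$$

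The inequality applies Lemma A.1 with $a=g_t-\nu$ and $b=e_t$, and then uses $\sum_tg_t=0$.

**The server update.** We have $\omega_t=(1-\alpha_t)\omega_{t-1}+\alpha_t\zeta_t$ and $Q_{t-1}+a_t=Q_t+q^2\lambda_t/T$. Because $Q_{t-1}\ge0$, convexity gives

$$\Big(Q_t+\frac{q^2\lambda_t}T\Big)\|\omega_t-\omega^\star\|^2\le Q_{t-1}\|\omega_{t-1}-\omega^\star\|^2+a_t\|\zeta_t-\omega^\star\|^2 .$$

Sum over $t$, using $Q_0=0$, and apply (6) and then (5). The terms containing $q^2\lambda_t$ cancel, leaving

$$Q_T\|\omega_T-\omega^\star\|^2\le\frac1T\sum_t\big(\|g_t\|^2+\operatorname{Var}_t(g)\big)\le D^2 .$$

Since $\mu=1-q$, this is the claim. ∎

### B.2. Multipliers of the optimal schedule

**Lemma B.1.** *Each $Q_k$ is concave in $\lambda$, and $Q^\star$ is attained and positive. Moreover, there are $\pi_1,\dots,\pi_T\ge0$ with $\pi_T=1$, and real numbers $\gamma_{t,k}$, such that:*

- *(a) $\sum_t\gamma_{t,k}=0$ for every $k$;*
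- *(b) $\sum_{k\ge t}\pi_k(1-\gamma_{t,k})^2\le q^2\sum_{k\ge t}\pi_k$ for every $t$;*
- *(c) $\frac1T\sum_{t,k}\pi_k\gamma_{t,k}^2=Q^\star$.*

*Proof.* We first show that

$$Q_k(\lambda)=\min_{\gamma:\ \sum_t\gamma_t=0}\ \frac1T\Big[\sum_{t=1}^T\gamma_t^2+\sum_{t\le k}\lambda_t\big((1-\gamma_t)^2-q^2\big)\Big],\tag{7}$$

with minimizer

$$\gamma_{t,k}=1-\frac{1-\theta_t\mathbf 1_{t\le k}}{u_k}.$$

This vector sums to zero. The quantity $\gamma_{t,k}-\lambda_t\mathbf 1_{t\le k}(1-\gamma_{t,k})$ equals $1-1/u_k$ for every $t$, so the vector is optimal. Substituting it, and using $\frac1T\sum_t\gamma_t^2=\frac1T\sum_t(1-\gamma_t)^2-1$, recovers (1).

Thus $Q_k$ is a minimum of affine functions of $\lambda$, and is concave. Differentiating (1) gives

$$\frac{\partial Q_k}{\partial\lambda_t}=\frac{\mathbf 1_{t\le k}}T\big((1-\gamma_{t,k})^2-q^2\big).$$

At $\lambda=0$ this equals $(1-q^2)/T>0$ for $t\le k$. A small positive $\lambda$ therefore makes $Q_1,\dots,Q_T$ all positive, which is Slater's condition.

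The feasible set is compact. Indeed, $u_{T-1}\ge1/T$, so $Q_{T-1}\ge0$ bounds $\lambda_1,\dots,\lambda_{T-1}$. Then $u_T\ge(1-\theta_1)/T$ is bounded away from zero, so $Q_T\ge0$ bounds $\lambda_T$.

At a maximizer, set $\pi_T=1$. The Karush–Kuhn–Tucker conditions give $\pi_k\ge0$ with $\pi_kQ_k=0$ for $k<T$, and

$$E_t:=\sum_{k\ge t}\pi_k\big((1-\gamma_{t,k})^2-q^2\big)\le0,\qquad\lambda_tE_t=0 .$$

This proves (b). Finally, (7) gives

$$Q^\star=\sum_k\pi_kQ_k=\frac1T\sum_{t,k}\pi_k\gamma_{t,k}^2+\frac1T\sum_t\lambda_tE_t,$$

which is (c). ∎

### B.3. Proof of Theorem 4.2

All clients in round $t$ receive the same task $f_t$. Take $\pi,\gamma$ from Lemma B.1 and set

$$D_0=\sqrt{Q^\star},\qquad\eta=\frac\delta{10\kappa^2},\qquad\rho=\frac\eta{10},\qquad m=\Big\lceil\frac{16T^2B}{\delta^2}\Big\rceil .$$

The rescaling $f_t\mapsto a^2f_t(\cdot/a)$ preserves Assumption 1 and multiplies both distances and drift by $a$. We may therefore assume $D=(1+0.3\delta)D_0$.

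**Step 1: the planted point.** Draw $v=(v_1,\dots,v_T)$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Define

$$x=\sum_k\sqrt{\pi_k}\,v_k,\qquad g_t=\sum_k\gamma_{t,k}\sqrt{\pi_k}\,v_k .$$

By (a) and (c), $\sum_tg_t=0$ and $\frac1T\sum_t\mathbb E\|g_t\|^2=D_0^2$. Let $x_t^-$ and $g_t^-$ be the parts of these sums with $k<t$.

Call $V_t=(v_t,\dots,v_T)$ the *continuation* at round $t$. Associate with it the vectors

$$p_t=\sum_{k\ge t}\sqrt{\pi_k}\,v_k,\qquad e_t=\sum_{k\ge t}(1-\gamma_{t,k})\sqrt{\pi_k}\,v_k,\qquad s_t=qp_t-(1-\eta)e_t .$$

Then $x=x_t^-+p_t$ and $g_t=g_t^-+p_t-e_t$.

Let $\sigma_t^2=\mathbb E\|p_t\|^2\ge1$. By (b), $\mathbb E\|e_t\|^2\le q^2\sigma_t^2$. The triangle inequality in $L^2$ gives $\mathbb E\|g_t\|^2\ge\mathbb E\|p_t-e_t\|^2\ge\mu^2\sigma_t^2$. Hence

$$\frac1T\sum_t\sigma_t^2\le\frac{D_0^2}{\mu^2},\qquad\text{and so}\qquad\varphi_T=\frac\mu{D_0}\le1 .\tag{8}$$

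**Step 2: the tasks.** For each $t$, form a list $\mathcal L_t$ of $m$ continuations. Put $V_t$ at a uniformly random position $J_t$, and fill the other positions with fresh independent copies. Let $p_t^j,s_t^j$ be the vectors associated with entry $j$. Consider the conditions

$$X_t^{ij}:=\langle s_t^j,p_t^j-p_t^i\rangle-\frac1{4q}\|s_t^i-s_t^j\|^2\ge0\qquad(i\ne j).\tag{9}$$

If they hold, let $\psi_t$ be an interpolant from Lemma A.2 with $\ell=2q$, chosen as a function of the list alone. Otherwise let $\psi_t=0$. Let $\bar\psi_t$ be the convolution of $\psi_t$ with a fixed smooth probability density supported in the ball of radius $\eta D_0/8$. This changes the gradient by at most $\eta D_0/4$ everywhere. Define

$$f_t(\omega)=\langle g_t^-,\omega\rangle+\frac\mu2\|\omega-x_t^-\|^2+\bar\psi_t(\omega-x_t^-).$$

This task is $C^\infty$, satisfies Assumption 1, and depends only on $(v_{<t},\mathcal L_t)$.

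**Step 3: a good event.** Let $\mathcal G$ be the event that all of the following are within the tolerance $\rho$ of Lemma A.3:

- the two inner products in each $X_t^{ij}$;
- the squared norms of $x$ and of all $g_t$ and $e_t$;
- the inner products between distinct entries of $\mathcal L_T$.

There are at most $6Tm^2$ such quantities. For $C$ large enough, $\Pr[\mathcal G^c]\le\delta/2$.

Distinct entries of a list are independent and centered, so

$$\mathbb EX_t^{ij}=\frac1{2q}\Big(q^2\sigma_t^2-(1-\eta)^2\,\mathbb E\|e_t\|^2\Big)\ge\frac{\eta q\sigma_t^2}2 .$$

Since $\mathbb E\|s_t\|^2\le4q^2\sigma_t^2$, the deviation of $X_t^{ij}$ on $\mathcal G$ is at most $(2\sqrt2+2)\rho q\sigma_t^2<\eta q\sigma_t^2/2$. So (9) holds on $\mathcal G$, and there

$$\|\nabla f_t(x)-g_t-\eta e_t\|\le\eta D_0/4 .$$

By (8) and $q/\mu=(\kappa-1)/2$, the root mean square over $t$ of $\|\nabla f_t(x)-g_t\|$ is at most $\eta\kappa D_0$. Strong convexity and $\sum_tg_t=0$ then give

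$$\|\omega^\star-x\|\le\eta\kappa D_0/\mu\le0.1\,\delta D_0/\mu .\tag{10}$$

By smoothness, the root-mean-square drift at $\omega^\star$ is at most $(1+\rho+\eta\kappa+\eta\kappa^2)D_0\le D$. Thus Assumption 2 holds on $\mathcal G$.

**Step 4: the method forgets the continuation.** Fix the method's random bits, and let $Z_t$ be its state after round $t<T$. A *null list* consists of $m$ fresh continuations, independent of $v$. Let $Z_t'$ be the state when the tasks of rounds $1,\dots,t$ are built from null lists, still using the true $x^-$ and $g^-$. We claim that

$$\operatorname{TV}\big((v,Z_t),(v,Z_t')\big)\le t\sqrt{B/(2m)} .\tag{11}$$

The claim is trivial for $t=0$. For the induction step, let $Z_t''$ be the state obtained with null lists before round $t$ and the real list in round $t$. The laws of $(v,Z_t)$ and $(v,Z_t'')$ arise from those of $(v,Z_{t-1})$ and $(v,Z_{t-1}')$ through the same Markov kernel. Their distance is therefore at most $(t-1)\sqrt{B/(2m)}$.

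Now condition on $(v_{<t},Z'_{t-1})$, which is independent of $(\mathcal L_t,J_t)$. The entries of $\mathcal L_t$ are i.i.d., so $Z_t''$ and $Z_t'$ have the same conditional law, and $Z_t'$ is independent of $V_t$. The conditional Kullback–Leibler divergence of $(V_t,Z_t'')$ from $(V_t,Z_t')$ is thus $I(Z_t'';V_t)$. Since $J_t$ is independent of $(\mathcal L_t,Z_t'')$,

$$I(Z_t'';V_t)\le I(Z_t'';V_t\mid J_t)=\frac1m\sum_jI(Z_t'';\mathcal L_t[j])\le\frac{I(Z_t'';\mathcal L_t)}m\le\frac Bm .$$

The second inequality uses the independence of the entries. Pinsker's inequality and the triangle inequality prove (11).

**Step 5: the last round.** The entries of $\mathcal L_T$ are unit vectors, and $x=x_T^-+\mathcal L_T[J_T]$. Call the list *spread* if distinct entries have inner product at most $\rho$. This holds on $\mathcal G$.

Any $n$ entries of a spread list have mean squared distance at least $1-1/n-\rho$ from any point. Hence no point has squared distance below $1-\delta/2$ from more than $4/\delta$ entries.

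If rounds $1,\dots,T-1$ use null lists, then $J_T$ is independent of $(\hat\omega,x_T^-,\mathcal L_T)$. Transferring to the real lists by (11), we get

$$\Pr\big[\mathcal L_T\text{ is spread and }\|\hat\omega-x\|^2<1-\delta/2\big]\le\frac4{\delta m}+T\sqrt{\frac B{2m}}\le\frac\delta2 .$$

So with probability at least $1-\delta$, the event $\mathcal G$ holds and $\|\hat\omega-x\|\ge1-\delta/2$. In that case, (8) and (10) give

$$\|\hat\omega-\omega^\star\|\ge(\varphi_T-0.6\delta)\frac{D_0}\mu\ge(\varphi_T-\delta)\frac D\mu .$$

This holds for every value of the method's random bits. By averaging, some fixed instance in $\mathcal G$ has this error with probability at least $1-\delta$ over those bits. ∎

### B.4. Proof of Corollary 4.4

On $\mathcal G$, (8) gives $\|x\|\le2\sigma_1\le2\sqrt TD/\mu$. Every task minimizer is within $\sqrt TD/\mu$ of $\omega^\star$. Together with (10), this places all task minimizers in the ball of radius $R$. Theorem 4.2 applies for each fixed $\delta$ once $d$ is large, which gives the lower bound.

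For the upper bound, store $\omega_t$ and $\bar h_t=h_t/(1-u_t)$, with $\bar h_t=0$ while $u_t=1$. Then $\bar h_t$ is a convex combination of $\bar h_{t-1}$ and $z_t$. Also $b_t=(1-\beta_t)\bar b_t$, where $\bar b_t$ is a convex combination of $\omega_{t-1}$ and $\bar h_{t-1}$. By (4), the map $\bar b_t\mapsto\omega_t$ has Lipschitz constant at most $(1-\beta_t)/(1-q\beta_t)\le1$. Each round is therefore nonexpansive in the norm $\max\{\|\omega\|,\|\bar h\|\}$.

The map $\omega\mapsto\omega-\nabla f_t(\omega)$ preserves the ball of radius $\kappa R$, because $R+q(\kappa+1)R=\kappa R$. So the exact states stay in this ball.

Round both vectors to accuracy $\iota$ after each round. For fixed parameters this takes $O(d\log d)$ bits and changes the output by at most $T\iota$. Apply Theorem 4.3, let $d\to\infty$, and then let $\iota\to0$. ∎

### B.5. Proof of Theorem 4.5

The function $\ln y+1/y$ increases on $[1,\infty)$. Since $\ln\kappa=2\operatorname{artanh}q>2q$ and $1-2q<1/\kappa$, equation (2) has a unique root in $(1,\kappa)$. Thus $0<r<q$, and (2) is equivalent to

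$$\operatorname{artanh}q-\operatorname{artanh}r=q-\frac r{1+r}.\tag{12}$$

**A continuous schedule.** On $[0,1]$, solve

$$u'=-\theta,\qquad\theta=1-\max\{qu,r\}^2,\qquad u(0)=1 .$$

Put $\lambda=\theta/(1-\theta)$ and $Q(\tau)=1/u(\tau)-1-q^2\int_0^\tau\lambda$.

While $qu\ge r$, the quantity $\operatorname{artanh}(qu)$ decreases at rate $q$. By (12), $qu$ reaches $r$ at time

$$\tau_*=1-\frac r{q(1+r)}\in(0,1).$$

Afterwards $\theta=1-r^2$, so $u(1)=r^2/q$. The derivative $Q'=\theta\big(u^{-2}-q^2/(1-\theta)\big)$ vanishes before $\tau_*$ and is nonnegative after it. Hence $Q=0$ on $[0,\tau_*]$, $Q\ge0$ everywhere, and

$$Q(1)=\frac q{r^2}-\frac qr-q^2(1-\tau_*)\frac{1-r^2}{r^2}=\frac{q(1-r)^2}{r^2}.$$

Using $r/(1-r)=(y-1)/2$ and $\kappa^2-1=4q/(1-q)^2$, we obtain $(1-q)/\sqrt{Q(1)}=\varphi(\kappa)$.

**The bound $\varphi_T\le\varphi$.** Let $\theta_t$ be the average of $\theta$ over $[(t-1)/T,t/T]$. Then $u_k=u(k/T)$. Since $\theta/(1-\theta)$ is convex, Jensen's inequality gives $Q_k\ge Q(k/T)\ge0$. So $Q^\star\ge Q(1)$.

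**The reverse bound.** Define the nonincreasing function and the finite nonnegative measure

$$W(\tau)=\frac{q^2(1-r^2)^2}{r^4\,\theta(\tau)^2},\qquad\pi(d\tau)=-u(\tau)^2W'(\tau)\,d\tau+(\text{unit mass at }1).$$

The density is supported on $[0,\tau_*]$. For all $\tau$,

$$\int_{[\tau,1]}u^{-2}\,d\pi=W(\tau),\qquad q^2\pi([\tau,1])=(1-\theta(\tau))^2W(\tau).\tag{13}$$

The first identity follows from $W(1)=u(1)^{-2}$. The second is immediate for $\tau\ge\tau_*$. For $\tau<\tau_*$, its two sides have equal derivatives, because there $q^2u^2=1-\theta$ and $\big((1-\theta)^2\theta^{-2}\big)'=(1-\theta)(\theta^{-2})'$.

View any feasible discrete schedule as a step function $\hat\lambda$ on $[0,1]$. Its continuous-time value $\hat Q$ satisfies $\hat Q(k/T)=Q_k$. Formula (7) holds, by the same computation, with averages replaced by integrals. Inserting the minimizer for $\lambda$ into the formula for $\hat\lambda$ gives

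$$\hat Q(\tau)\le Q(\tau)+\int_0^\tau(\hat\lambda-\lambda)(\tau')\Big(\frac{(1-\theta(\tau'))^2}{u(\tau)^2}-q^2\Big)d\tau' .$$

Integrate against $\pi$. By Fubini's theorem and (13), the last term vanishes. Hence $\int\hat Q\,d\pi\le\int Q\,d\pi=Q(1)$.

Let $T\ge2/(1-\tau_*)$. For $0<\tau\le\tau_*$ and $k=\lceil T\tau\rceil$, the discrete schedule has $u_k\ge(1-\tau_*)/2$, so

$$\hat Q(\tau)\ge Q_k-\Big(\frac1{u_k}-\frac1{u_{k-1}}\Big)\ge-\frac4{T(1-\tau_*)^2}.$$

It follows that $Q_T\le Q(1)+O_\kappa(1/T)$, and thus $\varphi_T\ge\varphi-O_\kappa(1/T)$.

**Two rounds.** Let $T=2$ and $w_t=1-\theta_t$. Then

$$Q_2=\frac2{w_1+w_2}-1-\frac{q^2}2\Big(\frac1{w_1}+\frac1{w_2}-2\Big).$$

The maximum over $w_2$ occurs at $w_2=qw_1/(2-q)$ and equals $2(1-q)/w_1-(1-q^2)$. The constraint $Q_1\ge0$ says $w_1\ge q^2/(2-q^2)$. So $Q^\star=(1-q)^2(2+q)^2/q^2$, and

$$\varphi_2=\frac q{2+q}=\frac{\kappa-1}{3\kappa+1}.$$

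**Part 2.** Schedule (3) satisfies $1-\theta_t\ge q^2u_{t-1}^2$. Therefore

$$Q_t-Q_{t-1}=\frac{\theta_t}T\Big(\frac1{u_tu_{t-1}}-\frac{q^2}{1-\theta_t}\Big)>0,$$

and Theorem 4.3 applies for every $N$.

This schedule is Euler's scheme for the differential equation above, whose right side is Lipschitz. So $u_t=u(t/T)+O(1/T)$. Both $1-\theta_t$ and $u_t$ are at least $r^2$, which gives $Q_T=Q(1)+O_\kappa(1/T)$.

**Part 3.** As $\kappa\to1$, equation (2) gives $(y-1)^2/2\sim2q^3/3$, while $\kappa^2-1\sim4q$. So $\varphi\sim q/\sqrt3\sim(\kappa-1)/(2\sqrt3)$.

As $\kappa\to\infty$, we have $y\to\infty$ and $\ln(y/\kappa)=1-2q-1/y\to-1$. So $\varphi\to1/e$. ∎

### B.6. Proof of Proposition 4.7

**Part 1.** Let $g_{t,i}=\nabla f_{t,i}(\omega^\star)$. The minimizer of $f_{t,i}$ is $\omega^\star-M_{t,i}^{-1}g_{t,i}$, where $M_{t,i}$ is an average of its Hessians. The $g_{t,i}$ sum to zero, so subtracting $\frac12(\frac1\mu+\frac1L)I$ from each $M_{t,i}^{-1}$ leaves the mean unchanged. The resulting matrices have norm at most $\frac12(\frac1\mu-\frac1L)$, which gives the bound.

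Equality holds for $d=1$ when half the tasks are $\frac\mu2\omega^2+D\omega$ and half are $\frac L2\omega^2-D\omega$.

**Part 2.** We use overestimated curvature, as in the step-size example of Nemirovski et al. (2009). Let $d=1$ and $\mu'\in(\mu,L)$. Choose numbers $g_t$ with sum zero and mean square $D^2$. Define $x_t$ by

$$g_t+\mu'x_t+L(t-1)(x_t-x_{t-1})=0 .\tag{14}$$

Choose a continuous $f_t''$ with values in $[\mu,L]$ that equals $L$ at $x_t$ and has $\int_0^{x_t}f_t''=\mu'x_t$. Set $f_t'(0)=g_t$. Then $\omega^\star=0$ and both assumptions hold.

By induction, the sum of the first $t-1$ Taylor models has curvature $L(t-1)$ and minimizer $x_{t-1}$. So (14) says that $x_t$ is the iterate of CFL-R. Solving it gives $x_T=-\sum_tk_tg_t$, where

$$k_t=\frac1{L(t-1)+\mu'}\prod_{n=t}^{T-1}\frac{Ln}{Ln+\mu'} .$$

Inserting a constant sequence $g_t$ in (14) shows that $\sum_tk_t=1/\mu'$.

For fixed $T$, maximize $x_T^2$ over the admissible $g_t$ and let $\mu'\downarrow\mu$. The worst-case squared error is then at least $D^2\big(T\sum_tk_t^2-\mu^{-2}\big)$, with $k_t$ evaluated at $\mu'=\mu$.

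For $\tau\in(0,1)$, we have $Tk_{\lceil\tau T\rceil}\to\tau^{1/\kappa-1}/L$. By Fatou's lemma,

$$\liminf_{T\to\infty}\ T\sum_tk_t^2\ge\frac1{L^2}\int_0^1\tau^{2/\kappa-2}\,d\tau .$$

The right side equals $1/(\mu^2-\epsilon^2)$ if $\epsilon<\mu$, and is infinite otherwise. Subtracting $\mu^{-2}$ and taking square roots finishes the proof. ∎
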